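# Inductive Inference of L-Systems from Observations at Unknown Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inference of deterministic Lindenmayer systems, that is, of cellular arrays whose cells may divide and die, when neither the times of the observations nor the full alphabet is known. The data is a finite set of pairs of words over an alphabet that is part of the input. A system is sought that derives the second word of each pair from the first in some positive number of steps. It may use any number of hidden letters.

For context-free (D0L) systems, we show that this problem is decidable and NEXP-complete. So is the question whether a finite set of words is contained in some D0L language. The proofs are reductions to and from existential Presburger arithmetic with divisibility. Both problems become NP-complete if erasing is forbidden. With or without erasing, inference from pairs is NP-complete for one-sided context and is in P for two-sided context.

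## 1 Introduction

Inductive inference asks for a model that explains finitely many observations. When the observations are snapshots of a developing organism, two things are typically missing. The observer does not know how many steps of the model lie between two snapshots, nor which cell states occur in between.

For Lindenmayer systems (L-systems), the question goes back to Feliciangeli and Herman [8]; see also the book of Herman and Rozenberg [11]. That work is concerned with decidability, and it distinguishes consecutive, equally spaced, and arbitrarily spaced observations. For deterministic context-free (D0L) systems, Doucet [5] gave algebraic methods, mainly for a given alphabet size and given positions of the words in the sequence, and left other variants open. The later complexity results concern consecutive observations. There, D0L inference is NP-complete [6], and it takes polynomial time for fixed alphabets, even with context of fixed size [15].

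Kutrib, McQuillan, Raucci, and Wendlandt [12] recently returned to non-consecutive observations, in the setting of cellular automata. Their data consists of *intervals* $(w,w',i)$, each requiring that $w$ becomes $w'$ in exactly $i$ steps. The automaton may have states that are never observed. They show that inference is P-complete when the distances $i$ are given in unary. Their algorithm fills the space-time diagram of each interval with new states and then merges states as needed. This is possible because the width and the height of every diagram are known.

Here we keep the hidden states but let cells divide and die, and we omit the distances. This is the case of arbitrarily spaced observations for deterministic L-systems. The input now gives no evident bound on the alphabet, on the distances, or on the intermediate words. We determine the complexity of all six basic variants. Throughout, the observed alphabet is part of the input.

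| context | erasing allowed | propagating (no erasing) |
|---|---|---|
| none (D0L) | NEXP-complete | NP-complete |
| one-sided (D1L) | NP-complete | NP-complete |
| two-sided (D2L) | in P | in P |

The main result is the first entry. It holds already for a single sequence of observations. It also holds if the order of the observations is unknown, so that one asks whether a finite set of words is contained in a D0L language. Since NP is properly contained in NEXP, these problems are not in NP. A smallest compatible system can have doubly exponentially many letters.

To our knowledge, no decision procedure was known for the two context-free cases with unknown distances and an unrestricted alphabet, and none of the completeness results was known. For the context-sensitive cases we claim only the complexity classification as new. The two-sided case is easy and is included for comparison.

The reason for the first entry is that D0L inference is polynomial-time equivalent to the satisfiability problem for integer addition and divisibility. That problem was shown decidable by Lipshitz [14] and Bel'tyukov [3], after the early work on inference. It was placed in NEXP by Lechner, Ouaknine, and Worrell [13] and was recently proved NEXP-hard by Barros, Cadilhac, and Pérez [2]. We use these results as they stand; our part is the pair of reductions. A similar link to this arithmetic is known for parametric one-counter automata [10].

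## 2 Preliminaries

The empty word is $\lambda$, and subwords are contiguous. For a nonempty word $x$, we write $x^-$ for $x$ without its last letter.

A *D2L system* consists of a finite alphabet $\Gamma$, a boundary symbol $\#\notin\Gamma$, and a local rule $\delta\colon(\Gamma\cup\{\#\})\times\Gamma\times(\Gamma\cup\{\#\})\to\Gamma^*$. Its global map $h$ is given by $h(\lambda)=\lambda$ and
$$h(a_1\cdots a_n)=\delta(a_0,a_1,a_2)\,\delta(a_1,a_2,a_3)\cdots\delta(a_{n-1},a_n,a_{n+1}),\qquad a_0=a_{n+1}=\#.$$
We refer to a system by its global map.

The system is a *D1L system* if $\delta$ ignores its third argument. In this case $h$ preserves the prefix order. It is a *D0L system* if $\delta$ depends only on its second argument, so that $h$ is a morphism. A system is *propagating* if $\delta$ never takes the value $\lambda$; we then write PD0L, PD1L, or PD2L. If all values of $\delta$ are single letters, D2L and D1L systems are the two-way and (mirrored) one-way cellular automata of [12].

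The *orbit* of a word $w$ is $\{h^s(w)\mid s\ge0\}$. An orbit under a D0L system is a *D0L language*, and $w,h(w),h^2(w),\dots$ is a *D0L sequence*. A word $w$ is *periodic* if $h^s(w)=w$ for some $s\ge1$. These $s$ are the multiples of a least one. A word is *mortal* if its orbit contains $\lambda$. A nonempty mortal word is not periodic. Having intersecting orbits is an equivalence relation on words.

An *interval* is a pair $(u,v)$ of words. An *interval set* is a finite set $\rho=\{(u_1,v_1),\dots,(u_m,v_m)\}$, and $\Sigma$ denotes the set of letters occurring in it. A system $h$ over an alphabet $\Gamma\supseteq\Sigma$ is *compatible* with $\rho$ if there are *distances* $t_1,\dots,t_m\ge1$ with $h^{t_j}(u_j)=v_j$ for all $j$. For each type X of system we consider the following problem.

> ***X Interval Inference Problem.*** *Given an interval set $\rho$, without distances, is some X system compatible with $\rho$?*

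We describe a system by the times at which it returns to a finite set of words. Let $F$ be a finite set of words containing $\lambda$. A *timetable* on $F$ consists of a partial map $\Phi$ from $F$ to $F$ and a positive integer $R(x)$ for each $x$ in its domain, where $\Phi(\lambda)=\lambda$ and $R(\lambda)=1$. We write $x\xrightarrow{s}y$ if, for some $k\ge1$,
$$y=\Phi^k(x)\quad\text{and}\quad s=R(x)+R(\Phi(x))+\dots+R(\Phi^{k-1}(x)).$$
We say that this walk *uses* the words $x,\Phi(x),\dots,\Phi^{k-1}(x)$.

In the *timetable of a system* $h$, the number $R(x)$ is the least $s\ge1$ with $h^s(x)\in F$, if there is one, and $\Phi(x)=h^{R(x)}(x)$. The following is immediate from the definitions.

**Property 1.** *(a) In the timetable of $h$, for $x,y\in F$ and $s\ge1$, we have $x\xrightarrow{s}y$ if and only if $h^s(x)=y$.*

*(b) In any timetable, if $z\xrightarrow{R(x)}y$ and $|z|<|x|$, then every word $w$ used by this walk satisfies $(R(w),|w|)<(R(x),|x|)$ lexicographically.*

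For (b), note that a walk of one step uses only $z$, while in a longer walk every summand is smaller than the total.

A formula of *existential Presburger arithmetic with divisibility* (EPAD) is a Boolean combination of atoms $f\le g$, $f=g$, and $f\mid g$. Here $f$ and $g$ are affine forms in integer variables, with integer coefficients written in binary. We use the following known results.

**Theorem 2** ([13] and [2, Theorem 1.1]). *Satisfiability of EPAD formulas is NEXP-complete under polynomial-time many-one reductions. A satisfiable formula of size $n$ has a solution of bit length at most $2^{n^{O(1)}}$.*

## 3 Context-Free Interval Inference Problems

Hidden letters can serve to count time. To give a letter $a$ the *delay* $r\ge1$ and the *image* $y$ in a D0L system, we put $\langle a,0\rangle=a$, add new letters $\langle a,1\rangle,\dots,\langle a,r-1\rangle$, and let
$$h(\langle a,s\rangle)=\langle a,s+1\rangle\quad(s<r-1),\qquad h(\langle a,r-1\rangle)=y.$$
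The first lemma shows that hidden letters are never needed for anything else.

In this section, $F$ is the set of all subwords of the words in $\rho$. A timetable on $F$ *splits* if, for every $x=x^-a$ of length at least two in the domain of $\Phi$, there is a factorization $\Phi(x)=y'y''$ with
$$x^-\xrightarrow{R(x)}y'\quad\text{and}\quad a\xrightarrow{R(x)}y''.$$

**Lemma 3.** *Let $t_1,\dots,t_m\ge1$. There is a D0L system $h$ with $h^{t_j}(u_j)=v_j$ for all $j$ if and only if some timetable on $F$ splits and satisfies $u_j\xrightarrow{t_j}v_j$ for all $j$. Such a timetable yields a system with at most $|\Sigma|\cdot\max_x R(x)$ letters.*

*Proof.* Given $h$, take its timetable. For $x=x^-a$ and $s=R(x)$ we have $\Phi(x)=h^s(x^-)h^s(a)$. Both factors are in $F$, since $F$ is closed under subwords. So the timetable splits and has the required walks, by Property 1(a).

Conversely, let a timetable that splits be given. Give each letter $a$ in the domain of $\Phi$ the delay $R(a)$ and the image $\Phi(a)$, and let $h$ fix the other letters of $\Sigma$. We show that $h^{R(x)}(x)=\Phi(x)$ for all $x$ in the domain, by induction on $(R(x),|x|)$.

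For $|x|\le1$ this holds by construction. For longer $x=x^-a$, take the two walks provided by splitting. By Property 1(b), the induction hypothesis applies to every word they use. Hence $h^{R(x)}(x^-)=y'$ and $h^{R(x)}(a)=y''$, and so $h^{R(x)}(x)=\Phi(x)$.

It follows that $x\xrightarrow{s}y$ implies $h^s(x)=y$, which proves the lemma. ∎

Two more lemmas prepare the lower bound. A *simple system* is a conjunction of constraints $x+y=z$ and $x\mid y$, where $x,y,z$ are variables, not necessarily distinct, over the positive integers. Homogeneous systems over positive variables also appear in [2]. We need this more restricted form.

**Lemma 4.** *Solvability of simple systems is NEXP-hard.*

*Proof.* Take an EPAD formula and push all negations to the atoms. For each occurrence of $f\mid g$ or $f\nmid g$, introduce new positive variables $x,y$ and add $x\mid y$ as a separate conjunct. Replace $f\mid g$ by
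$$g=0\ \vee\ (x=|f|\wedge y=|g|),$$
and replace $f\nmid g$ by
$$(f=0\wedge g\ne0)\ \vee\ (x=|f|\wedge y-x<|g|<y).$$
Apart from the conjuncts $x\mid y$, the result can be written with $\wedge$ and $\vee$ from atoms $f\le0$.

Next we remove the disjunctions. Give each subformula a variable $\beta$ with $0\le\beta\le1$, and require $\beta=1$ for the whole formula. For a conjunction require $2\beta\le\beta_1+\beta_2$, and for a disjunction require $\beta\le\beta_1+\beta_2$. For an atom $f\le0$, take new positive variables $p,p'$ and require
$$f<p,\qquad p'=p+\beta,\qquad p\mid p'.$$
If $\beta=1$, this forces $p=1$ and $f\le0$. If $\beta=0$, it can always be met. So satisfiability is preserved.

Now write each integer variable as a difference of positive ones, and turn inequalities into equations by slack variables. Introduce a positive variable $e$, require $e\mid x$ for every variable $x$, and replace each constant term $c$ by $ce$. Old solutions are solutions with $e=1$, and new solutions divided by $e$ are old solutions.

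Finally, rearrange each equation so that both sides have nonnegative coefficients, and add $e$ to both sides. Compute the two sides by doubling and adding, using constraints $x+y=z$. An equality $x=y$ is expressed by $x+e=z$ and $y+e=z$ with a new $z$. All steps take polynomial time. ∎

The next lemma lets one interval impose many conditions with a common distance. We use a marker letter $\diamond$.

**Lemma 5.** *Let $X=X_1\diamond\cdots X_r\diamond$ and $Y=Y_1\diamond\cdots Y_r\diamond$, where $r\ge1$ and the possibly empty words $X_i,Y_i$ contain no marker. If a morphism $g$ maps $\diamond XX$ to $\diamond YY$, then $g(X_i)=Y_i$ for all $i$.*

*Proof.* Both words contain $2r+1$ markers, and every other letter occurs in $\diamond XX$ an even number of times. By parity, $g(\diamond)$ contains a marker. By counting, it contains exactly one, and no $g(X_i)$ contains any. Since $g(\diamond)$ is both a prefix and a suffix of $\diamond YY$, it begins and ends with a marker. Hence $g(\diamond)=\diamond$, and the claim follows. ∎

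We can now classify D0L inference.

**Theorem 6.** *The following problems are NEXP-complete under polynomial-time many-one reductions.*

*(a) The D0L Interval Inference Problem.*

*(b) Is a given finite sequence of words a subsequence of some D0L sequence?*

*(c) Is a given finite set of words contained in some D0L language?*

*Proof.* Problem (b) is the special case of (a) in which consecutive words form the intervals. Problem (c) is solved by guessing an order of the words and solving (b). So it suffices to show containment for (a) and hardness for (b) and (c).

**Containment.** We express the condition of Lemma 3 by an EPAD formula. Let $N=|F|$, which is polynomial in the input size. Add an element $\bot$ for "undefined", with $\Phi(\bot)=\bot$, and identify the elements of $F\cup\{\bot\}$ with distinct integers.

For $x\in F\cup\{\bot\}$ and $1\le k\le N$, use variables $P_{x,k}$ and $S_{x,k}$ for $\Phi^k(x)$ and for the duration of the walk to it. Require that $P_{x,1}\in F\cup\{\bot\}$, $S_{x,1}\ge1$, $P_{\bot,1}=\bot$, $P_{\lambda,1}=\lambda$, and $S_{\lambda,1}=1$. For $k<N$, require
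$$\bigvee_{z\in F\cup\{\bot\}}\big(P_{x,k}=z\ \wedge\ P_{x,k+1}=P_{z,1}\ \wedge\ S_{x,k+1}=S_{x,k}+S_{z,1}\big).$$

If a walk from $x$ reaches $y\in F$, then it first does so within $N$ steps. All later visits come from repeating a cycle through $y$ of at most $N$ steps. Hence $x\xrightarrow{s}y$ is expressed by
$$\bigvee_{k=1}^{N}\Big(P_{x,k}=y\ \wedge\ \Big(s=S_{x,k}\ \vee\ \bigvee_{l=1}^{N}\big(P_{y,l}=y\ \wedge\ s>S_{x,k}\ \wedge\ S_{y,l}\mid s-S_{x,k}\big)\Big)\Big).$$

Splitting at $x$ says that either $P_{x,1}=\bot$, or $P_{x,1}$ is a word $y'y''\in F$ for which the two walks of duration $S_{x,1}$ exist. This is a disjunction of polynomial size. We add the conditions $u_j\xrightarrow{t_j}v_j$, with variables $t_j$. The whole formula is built in polynomial time, so (a) is in NEXP by Lemma 3 and Theorem 2.

**Encoding the constraints.** For hardness, let $\mathcal S$ be a simple system with variables $x_1,\dots,x_n$. We add the constraints $x_j\mid x_j$ for all $j$.

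Each constraint receives three letters $a,b,c$ of its own and four *conditions*. A condition $(U,V,x)$ stands for the requirement $h^x(U)=V$.
$$\begin{array}{lllll}
x+y=z:&(a,b,x),&(b,c,y),&(c,\lambda,x),&(a,c,z);\\[2pt]
x\mid y:&(a,ab,x),&(b,c,x),&(c,\lambda,x),&(abc,abc,y).
\end{array}$$

*Claim. If a morphism $h$ and positive values of the variables meet all conditions, then these values solve $\mathcal S$.*

For a sum, we have $h^{x+y}(a)=c=h^z(a)$. The letter $c$ is mortal and thus not periodic. So $x+y=z$.

For a divisibility, both $h^x$ and $h^y$ fix $abc$. Put $p=\gcd(x,y)$, $g=h^p$, and $k=x/p$. Then $g$ fixes $abc$, so it maps prefixes of $abc$ to prefixes of $abc$. Moreover,
$$g^k(a)=ab\quad\text{and}\quad g^k(ab)=abc.$$
If $g(a)$ were $\lambda$, $a$, or $abc$, then $g^k(a)$ would be that same word. So $g(a)=ab$. Then $g(ab)$ is $ab$ or $abc$, and the second equation rules out $ab$. Thus $g^l(a)=abc$ for all $l\ge2$. This forces $k=1$, that is, $x\mid y$. The claim is proved.

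**The sequence of words.** We test the conditions one variable at a time, along a single sequence. The difficulty is that the periodic words $abc$ from earlier tests never disappear. They must be written down in every later observation, although their periods are unknown. We arrange that they are always seen in a phase not seen before, so that they can be written with new letters.

Let $A=\{\sigma_1,\dots,\sigma_r\}$ be the set of all letters of the constraints, and put $U_0=\diamond\,\sigma_1\diamond\cdots\diamond\sigma_r\,\diamond$. For $1\le j\le n$, list the conditions whose third component is $x_j$. Let $U_j$ consist of their first components and $V_j$ of their second components, in the same order, with markers between them and at both ends. We derive three more kinds of words.

- $U_j'$ arises from $U_j$ by replacing each $\sigma\in A$ by a new letter $\sigma'$.
- $Z_i$ arises from $U_i$ by replacing the letter $a$ of each divisibility constraint by the corresponding word $abc$, while deleting all other letters of $A$.
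- $Z_{i,k}$ arises from $Z_i$ by replacing each $\sigma\in A$ by a new letter $\sigma^{i,k}$.

With new letters $\kappa_0,\dots,\kappa_{2n+1}$, define
$$w_k=\diamond\,(\kappa_kW_k)^2\qquad(0\le k\le2n+1).$$
Here $W_0=U_0$ and $W_1=U_0'$, and for $1\le j\le n$,
$$W_{2j}=U_j'\,Z_{j-1,2j}\cdots Z_{0,2j},\qquad W_{2j+1}=V_j\,Z_{j-1,2j+1}\cdots Z_{0,2j+1}.$$
These words are computed in polynomial time. The words $W_{2j}$ and $W_{2j+1}$ end with a marker and contain equally many markers. So Lemma 5 applies to $w_{2j}$ and $w_{2j+1}$, in either direction.

We prove two implications, which together give hardness of both (b) and (c).

**If all $w_k$ lie in one D0L language, then $\mathcal S$ is solvable.** Let $w_k=h^{T_k}(\omega)$ for some word $\omega$, and put $t_j=T_{2j+1}-T_{2j}\ne0$.

Let $j\ge1$. There is a condition $(c,\lambda,x_j)$. If $t_j$ were negative, Lemma 5 would give $h^{-t_j}(\lambda)=c'$. So $t_j>0$, and Lemma 5 gives $h^{t_j}(U')=V$ for every condition $(U,V,x_j)$, where $U'$ is the primed copy of $U$.

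If $t_0>0$, then $h^{t_0}(\sigma)=\sigma'$ for all $\sigma\in A$. If $t_0<0$, then $h^{-t_0}(\sigma')=\sigma$ for all $\sigma\in A$, and $t_j>-t_0$ because $h^{t_j}(c')=\lambda$. In both cases $t_0+t_j>0$, and $h^{t_0+t_j}(U)=V$ for every condition $(U,V,x_j)$. By the claim, the values $x_j=t_0+t_j$ solve $\mathcal S$.

**If $\mathcal S$ is solvable, then $w_0,\dots,w_{2n+1}$ is a subsequence of a D0L sequence.** Multiples of a solution are solutions. So take one in which all $x_j$ are divisible by $E=2^{n+2}$.

For each constraint, read its first three conditions $(\sigma,V,x)$ as giving $\sigma$ the delay $x$ and the image $V$. Then the fourth condition holds as well. Let $h$ fix the marker. For $T\ge L:=3\max_j x_j$, the word $h^T(U_i)$ is obtained from $Z_i$ by replacing each $\sigma\in A$ by
$$\langle\sigma,\ T\bmod r(\sigma)\rangle,\tag{1}$$
where $r(\sigma)$ is the delay of $\sigma$. Indeed, by time $L$ the letter $a$ of each divisibility constraint has entered the cycle of $abc$, and all other letters of $U_i$ except the markers have died out.

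Choose numbers $B_0,\dots,B_n$ with $B_j\equiv2^{j+1}\pmod E$ and $B_j\ge B_{j-1}+L$. The observation times are
$$T_0=B_0,\quad T_1=B_0+1,\quad T_{2j}=B_j+1,\quad T_{2j+1}=B_j+x_j\qquad(1\le j\le n).$$
They are strictly increasing. For $k\le2n$, give $\kappa_k$ the delay $T_{k+1}-T_k$. Its image is $\kappa_{k+1}$ if $k$ is even, and $\kappa_{2j}\,h(U_j)$ if $k+1=2j$. Let $h$ fix $\kappa_{2n+1}$.

Start with $w_0$ at time $T_0$. At time $T_k$, where $k\in\{2j,2j+1\}$, each of the two copies of $\kappa_0U_0$ has become
$$\kappa_k\ h^{T_k-B_j}(U_j)\ h^{T_k-B_{j-1}}(U_{j-1})\cdots h^{T_k-B_0}(U_0).\tag{2}$$
Rename $\langle\sigma,1\rangle$ as $\sigma'$. The factor $h^{T_k-B_j}(U_j)$ is then $U_0$ for $k=0$ and $U_0'$ for $k=1$. For $j\ge1$ it is $U_j'$ if $k=2j$, and $V_j$ if $k=2j+1$.

For $i<j$ we have $T_k-B_i\ge L$, so (1) describes the remaining factors. Modulo $E$, the number $T_k-B_i$ is $2^{j+1}-2^{i+1}+1$ for even $k$, and $2^{j+1}-2^{i+1}$ for odd $k$. These residues lie between $2$ and $E-1$, and they differ for different pairs $(i,k)$. Since $E$ divides every $r(\sigma)$, the letters
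$$\langle\sigma,\ (T_k-B_i)\bmod r(\sigma)\rangle$$
are pairwise distinct and differ from $\sigma$ and $\sigma'$. So we may rename them $\sigma^{i,k}$. Then (2) is $\kappa_kW_k$, and the word at time $T_k$ is $w_k$.

Lemma 4 completes the proof. ∎

By Lemma 3 and the solution bound in Theorem 2, an interval set of size $n$ that has a compatible D0L system has one with at most $2^{2^{n^{O(1)}}}$ letters. Two exponentials are needed.

**Example 7.** Adapting a formula from [13], consider the simple system
$$e+e=x_0,\qquad x_i+e=y_i\quad(0\le i\le n),\qquad x_i\mid x_{i+1},\quad y_i\mid x_{i+1}\quad(0\le i<n).$$
It is solvable. In every solution, $x_i=k_ie$ for integers $k_i$ with $k_0=2$ and $k_i(k_i+1)\mid k_{i+1}$. So $x_n\ge2^{2^n}$.

The reduction turns this system into words of total length $O(n^2)$ that lie in some D0L language. In every D0L system generating them, the letter $a$ of the constraint $x_n+e=y_n$ is mortal but survives at least $2^{2^n}$ steps. No letter repeats along a line of descendants of a mortal letter. Hence the system has more than $2^{2^n}$ letters. ∎

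### 3.1 The Propagating Interval Inference Problem

The encoding of $x\mid y$ used mortal letters to force a least period to equal a distance. Without erasing, we will see that periods are constrained only by what they do and do not divide. Such constraints have small solutions. The proof follows the local-to-global pattern of [14] and [4]; for linear constraints with valuations at a single prime, compare [9].

**Lemma 8.** *Consider a system in integer unknowns $\mathbf z$ and further positive integer unknowns $\pi_1,\dots,\pi_k$, with constraints*
$$f(\mathbf z)=0,\qquad f(\mathbf z)\ge0,\qquad f(\mathbf z)>0,\qquad\pi_i\mid f(\mathbf z),\qquad\pi_i\nmid f(\mathbf z),$$
*where each $f$ is a homogeneous integer linear form in $\mathbf z$. If it is solvable, then it has a solution of polynomial bit length.*

*Proof.* Call an object *small* if its bit length is polynomial in the size of the system. Write $\nu_q$ for the $q$-adic valuation.

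Fix a solution $(\mathbf z^*,\pi^*)$. Consider the forms of the system together with the coordinate forms. Those that vanish at $\mathbf z^*$ define a rational subspace $V$. Their constraints hold at all integer points of $V$, so we discard them and work in $V$. The set $\mathcal F$ of the remaining forms spans the dual space of $V$. Let $d=\dim V$. The case $d=0$ is trivial.

For each constraint $\pi_i\nmid g$, pick a prime $q$ with $\nu_q(g(\mathbf z^*))<\nu_q(\pi_i^*)$. Then $\nu_q(g(\mathbf z^*))<\nu_q(f(\mathbf z^*))$ for every constraint $\pi_i\mid f$. Let $Q$ be the set of primes picked.

For each $q\in Q$ we find a small prime $\bar q$, different for different $q$, and a small point $\mathbf z_q\in V$ at which no form of $\mathcal F$ vanishes, such that for all $f,g\in\mathcal F$,
$$\nu_q(g(\mathbf z^*))<\nu_q(f(\mathbf z^*))\quad\Longrightarrow\quad\nu_{\bar q}(g(\mathbf z_q))<\nu_{\bar q}(f(\mathbf z_q)).\tag{3}$$

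Sort $\mathcal F$ by non-increasing $\nu_q(f(\mathbf z^*))$, and greedily extract a basis $b_1,\dots,b_d$ of the dual space. Write $b_i(\mathbf z^*)=q^{e_i}m_i$ with $q\nmid m_i$, so that $e_1\ge\dots\ge e_d$. On $V$, each $f\in\mathcal F$ is a combination
$$f=\sum_{i\le l(f)}c_{f,i}\,b_i,\qquad c_{f,l(f)}\ne0.$$
By Cramer's rule, the numerators and denominators of the $c_{f,i}$ are at most $2^B$ in absolute value, for a polynomial bound $B$ independent of $q$. Put $o(f)=e_{l(f)}-\nu_q(f(\mathbf z^*))$. The greedy choice gives $o(f)\ge0$, and the bound on the denominators gives $o(f)\le B$.

*Case $q>2^B$.* All nonzero $c_{f,i}$ have valuation zero, so $o(f)=0$. The premise of (3) therefore implies $l(g)>l(f)$. By Bertrand's postulate there is a small prime $\bar q>2^B$ not used before. Define $\mathbf z_q$ by $b_i(\mathbf z_q)=\bar q^{\,d-i}$. Then $\nu_{\bar q}(f(\mathbf z_q))=d-l(f)$, and (3) holds.

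*Case $q\le2^B$.* Put $\bar q=q$. Define $\mathbf z_q$ by $b_i(\mathbf z_q)=q^{e_i'}m_i'$, where
$$m_i'=m_i\bmod q^{B+1},\qquad e_d'=0,\qquad e_i'-e_{i+1}'=\min(e_i-e_{i+1},\,B+1).$$
For $i\le l$, the gaps $e_i-e_l$ and $e_i'-e_l'$ are either equal or both larger than $B$. Hence $q^{e_i-e_l}m_i\equiv q^{e_i'-e_l'}m_i'\pmod{q^{B+1}}$. With $l=l(f)$, it follows that
$$q^{-e_l}f(\mathbf z^*)-q^{-e_l'}f(\mathbf z_q)$$
has positive valuation. Its first term has valuation $-o(f)\le0$. So $\nu_q(f(\mathbf z_q))=e_l'-o(f)$. Two values of $o$ differ by at most $B$, and a gap that has changed is still larger than $B$. This gives (3).

Clearing denominators makes each $\mathbf z_q$ integral and preserves (3). By linear programming, there is also a small integer point $\mathbf z_\infty\in V$ at which every form of $\mathcal F$ has the same sign as at $\mathbf z^*$. Let $E$ be the least positive integer exceeding all $\nu_{\bar q}(f(\mathbf z_q))$, let $P=\prod_{q\in Q}\bar q^{\,E}$, and put
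$$\mathbf z=MP\,\mathbf z_\infty+\sum_{q\in Q}\frac{P}{\bar q^{\,E}}\,\mathbf z_q.$$
For a suitable small positive integer $M$, all forms have the same signs at $\mathbf z$ as at $\mathbf z^*$. Moreover, $\nu_{\bar q}(f(\mathbf z))=\nu_{\bar q}(f(\mathbf z_q))$ for all $q\in Q$ and $f\in\mathcal F$.

Let $\pi_i$ be the greatest common divisor of the values $f(\mathbf z)$ over the remaining constraints $\pi_i\mid f$. By (3), all constraints $\pi_i\nmid g$ hold. If no constraint $\pi_i\mid f$ remains, take $\pi_i=1+\max_{g\in\mathcal F}|g(\mathbf z)|$ instead. ∎

**Theorem 9.** *The PD0L Interval Inference Problem is NP-complete, even for one interval. So are problems (b) and (c) of Theorem 6 for PD0L systems.*

*Proof.* As before, it suffices to show containment for interval sets. Let $h$ be a compatible PD0L system with distances $t_j$, and take its timetable on $F$.

The orbit of a periodic letter consists of single letters. Partition the periodic letters of $\Sigma$ into classes $C_1,\dots,C_k$ according to their orbits, and let $\pi_i$ be the length of the orbit containing $C_i$. Choose integer phases $\theta(a)$ such that, for $a,b\in C_i$ and $s\ge0$, we have $h^s(a)=b$ exactly if $s\equiv\theta(b)-\theta(a)\pmod{\pi_i}$.

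We unfold each interval $(u_j,v_j)$ as follows. Start with the list of the letters of $u_j$, each with birth time $0$. While the list has a non-periodic letter $a$ with birth time $\ell<t_j$, replace it by the letters of $\Phi(a)$, each with birth time $\ell+R(a)$. Throughout, the list $(a_1,\ell_1),\dots,(a_r,\ell_r)$ satisfies
$$v_j=h^{t_j-\ell_1}(a_1)\cdots h^{t_j-\ell_r}(a_r).$$
In particular, the letter $a$ being replaced has $h^{t_j-\ell}(a)\in F$. So $\Phi(a)$ is defined and $\ell+R(a)\le t_j$.

The list never shrinks and is never longer than $v_j$. A chain of replacements of one letter by one letter has length at most $|\Sigma|$, since a repeated letter would be periodic. So the process ends after polynomially many replacements. At the end, $a_p$ produces exactly the $p$-th letter $b_p$ of $v_j$, and $\ell_p$ is a sum of polynomially many terms $R(a)$. The following conditions hold.

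1. If $a_p$ is in no class, then $a_p=b_p$ and $\ell_p=t_j$.
2. If $a_p\in C_i$, then $b_p\in C_i$, $\ell_p\le t_j$, and $\pi_i\mid t_j-\ell_p+\theta(a_p)-\theta(b_p)$.
3. For distinct $a,b\in C_i$, we have $\pi_i\nmid\theta(a)-\theta(b)$.
4. All $t_j$ and all $R(a)$ are positive.

The algorithm guesses the classes, the nonempty words $\Phi(a)\in F$ for the replaced letters, and the replacements. The numerical parts of conditions 1–4 then form a system as in Lemma 8, with $\mathbf z=(t,R,\theta)$. The algorithm guesses a solution of polynomial bit length and checks all conditions.

Every successful guess yields a compatible PD0L system. Give each replaced letter $a$ the delay $R(a)$ and the image $\Phi(a)$. For each class $C_i$, form a cycle of $\pi_i$ letters, with $a\in C_i$ at position $\theta(a)\bmod\pi_i$ and new letters elsewhere. This is possible by condition 3. Fix all other letters. Conditions 1, 2, and 4 then give $h^{t_j}(u_j)=v_j$.

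Hardness is essentially the known hardness of finding a morphism between two words [1, 7]. We reduce from positive one-in-three satisfiability [16]. For a formula with $r$ clauses, let $X_i$ be the word formed by the three variables of clause $i$. With a new letter $a$, put
$$u=\diamond\,(X_1\diamond\cdots X_r\diamond)^2,\qquad v=\diamond\,(a^4\diamond)^{2r}.$$
By Lemma 5, a non-erasing morphism taking $u$ to $v$ maps exactly one variable of each clause to $aa$ and the others to $a$. Conversely, a one-in-three assignment gives such a morphism, and hence a PD0L system with distance one. Since $|u|<|v|$, the two words can occur in a PD0L sequence only in this order. So the reduction works for all three problems. ∎

## 4 Context-Sensitive Interval Inference Problems

Since no distance is prescribed, a system with context may take time to let its cells read the word before they act. We first record this standard construction.

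**Lemma 10.** *Let $f$ map a finite set $D$ of words to words, with $\lambda\in D$ and $f(\lambda)=\lambda$.*

*(a) Some positive power of some D2L system agrees with $f$ on $D$. The system can be chosen propagating if $|f(w)|\ge|w|$ for all $w\in D$.*

*(b) Suppose that, for each nonempty $w\in D$, the word $w^-$ is in $D$ and $f(w^-)$ is a prefix of $f(w)$. Then a D1L system suffices. It can be chosen propagating if all these prefixes are proper.*

*Proof.* Let $M\ge1$ bound the lengths of the words in $D$.

For (b), write $f(w)=f(w^-)o(w)$. We use new letters $[z,i]$ with $1\le|z|\le i\le M$. Each original letter $a$ becomes $[a,1]$. For $i<M$, a letter $[za,i]$ becomes $[ya,i+1]$ if its left neighbor is $[y,i]$, and it becomes $[za,i+1]$ if its left neighbor is the boundary. Starting from $w\in D$, after $M$ steps each cell holds $[z,M]$, where $z$ is the prefix of $w$ ending at that cell. In the next step it becomes $o(z)$. In all other situations letters stay unchanged. Then $h^{M+1}(w)=f(w)$.

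For (a), let the cells collect letters from both sides in the same way. After $M$ steps, each cell knows $w$ and its own position $p$. It then becomes the $p$-th factor in a fixed factorization of $f(w)$ into $|w|$ factors. These factors can be nonempty if $|f(w)|\ge|w|$. ∎

**Proposition 11.** *The D2L and PD2L Interval Inference Problems are in P.*

*Proof.* View $\rho$ as a directed graph on words, and add a loop at $\lambda$. Components are taken without regard to direction. Under a compatible system, the words of one component have intersecting orbits, and the words on directed cycles are periodic.

For D2L systems, it is therefore necessary that no edge leads from $\lambda$ to another word, and that no nonempty word in the component of $\lambda$ lies on a directed cycle. This is also sufficient. Let $f$ traverse the component of $\lambda$ in topological order, ending at $\lambda$, and let it permute each other component cyclically. Then apply Lemma 10(a).

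For PD2L systems, it is necessary that no edge decreases length, and that every word on a directed cycle has maximal length in its component. Conversely, under these conditions, let $f$ traverse the shorter words of each component by increasing length, breaking ties topologically, and then enter a cycle through all its longest words. Lemma 10(a) applies again.

Both criteria can be tested in polynomial time. ∎

With one-sided context, the development of a word must keep pace with that of its prefixes. The next lemma shows that this leads only to an ordering condition, and not to arithmetic. From now on, $F$ is the set of all prefixes of the words in $\rho$.

**Lemma 12.** *A D1L system compatible with $\rho$ exists if and only if there are a partial map $\Phi$ from $F$ to $F$ with $\Phi(\lambda)=\lambda$ and a linear order $\prec$ on its domain such that:*

*(i) for each $(u,v)\in\rho$ there is $k\ge1$ with $\Phi^k(u)=v$;*

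*(ii) for each nonempty $x$ in the domain there is $k\ge1$ such that $\Phi^k(x^-)$ is a prefix of $\Phi(x)$, and $\Phi^i(x^-)\prec x$ for $0\le i<k$.*

*The same holds for PD1L systems, with "proper prefix" in (ii).*

*Proof.* Given a compatible system $h$, take its timetable. Order the domain by $(R(x),|x|)$, breaking ties arbitrarily. The word $h^{R(x)}(x^-)$ is a prefix of $\Phi(x)$, and a proper one if $h$ is propagating. In particular, it is in $F$. Both conditions now follow from Property 1.

Conversely, let $\Phi$ and $\prec$ be given. Put $R(\lambda)=1$ and $f(\lambda)=\lambda$. We go through the nonempty words $x$ of the domain in the order $\prec$. For each, we define $R(x)$ and extend $f$ so that $f^{R(x)}(x)=\Phi(x)$.

With $k$ as in (ii), put
$$R(x)=\sum_{0\le i<k}R(\Phi^i(x^-)).$$
All terms are already defined. So are the words $f^s(x^-)$ for $0\le s\le R(x)$, and the last of them is $\Phi^k(x^-)$. With new letters $\langle x,s\rangle$, put
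$$x_0=x,\qquad x_s=f^s(x^-)\,\langle x,s\rangle\quad(0<s<R(x)),\qquad x_{R(x)}=\Phi(x).$$
Let $f(x_s)=x_{s+1}$ for $0\le s<R(x)$. None of these arguments had a value before.

For each such $s$, the word $x_s^-=f^s(x^-)$ is in the domain of $f$, and $f(x_s^-)$ is a prefix of $f(x_s)$. For $s+1<R(x)$ this holds by construction, and the prefix is proper. For $s+1=R(x)$ it is condition (ii).

Lemma 10(b) now gives a system of the required type with a power that agrees with $f$. By (i), it is compatible with $\rho$. ∎

**Theorem 13.** *The D1L and PD1L Interval Inference Problems are NP-complete.*

*Proof.* For containment, guess $\Phi$ and $\prec$ as in Lemma 12. It suffices to try $k\le|F|$ in both conditions.

For hardness, take a 3-SAT formula with variables $1,\dots,n$ and three distinct variables in each clause. Represent the positive literal of variable $i$ by the number $5i+2$ and the negative literal by $5i+3$. Let $K=5n+6$.

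With letters $c,a_1,\dots,a_n$, put $H_i=c^{5i}a_i^2$, and include the intervals
$$(c^k,c^k)\quad(1\le k\le K),\qquad(H_ia_i,\ c^{5i+4})\quad(1\le i\le n).$$
For a clause with variables $i_1<i_2<i_3$ and literals $\ell_1<\ell_2<\ell_3$, take five letters $b,d,g,y,z$ of its own. Include the following intervals, for $q=1,2,3$:
$$\begin{array}{llll}
(b^q,H_{i_q}),&(b^4,c^K),&(yy,b^4),&(y,cg^5),\\[2pt]
(d^q,c^{\ell_q}),&(d^4,c^{K-1}),&(zz,d^4),&(z,cg^5).
\end{array}$$
We prove two implications, which together give hardness of both problems.

**A compatible D1L system $h$ yields a satisfying assignment.** The words $c^0,\dots,c^K$ are periodic, and their orbits are disjoint. Indeed, otherwise $h^s(c^k)=c^l$ for some $k<l$ and $s\ge1$. Then each of the words $c^k,h^s(c^k),h^{2s}(c^k),\dots$ is a prefix of the next. This sequence never returns to $c^k$, contrary to periodicity.

Say that a word has *color* $k$, for $0\le k\le K$, if its orbit contains $c^k$. A word has at most one color. If one word of an interval has a color, then the other has the same color. If a word has color $k$, then each of its prefixes has a color at most $k$. Hence $H_i$ has a color $\gamma_i$ with $5i\le\gamma_i\le5i+4$. We make variable $i$ true exactly if $\gamma_i=5i+2$.

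Consider a clause. Since $yy$ derives $b^4$, the letter $y$ derives a prefix of $b^4$. So its color is in $\{0,\gamma_{i_1},\gamma_{i_2},\gamma_{i_3},K\}$. Likewise, the color of $z$ is in $\{0,\ell_1,\ell_2,\ell_3,K-1\}$. Both colors equal that of $cg^5$, which is not $0$ because of the prefix $c$. The ranges $[5i,5i+4]$ are disjoint and lie below $K-1$. So $\gamma_{i_q}=\ell_q$ for some $q$, and the clause is satisfied.

**A satisfying assignment yields a compatible PD1L system.** We construct $\Phi$ and $\prec$ for Lemma 12. Order $F$ in five consecutive groups, each by increasing length:

1. the powers of $c$, including $\lambda$;
2. the words $c^{5i}a_i^s$ with $1\le s\le3$;
3. the words $cg^s$ with $1\le s\le5$;
4. the nonempty powers of the letters $b$ and $d$;
5. the nonempty powers of the letters $y$ and $z$.

Then $x^-\prec x$ for all nonempty $x$. Our map will fix the first group and send every other word to an earlier group. So the ordering requirement in (ii) holds automatically. It remains to ensure (i), and that $x^-$ reaches a proper prefix of $\Phi(x)$ in at least one step.

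Let $\gamma_i$ be the true literal of variable $i$. On the second group, put
$$\Phi(c^{5i}a_i)=c^{\gamma_i-1},\qquad\Phi(H_i)=c^{\gamma_i},\qquad\Phi(H_ia_i)=c^{5i+4}.$$
Condition (ii) holds here since $5i<\gamma_i-1<\gamma_i<5i+4$.

Let $Y_{\gamma_i-1}=c^{5i}a_i$ and $Y_{\gamma_i}=H_i$, and let $Y_k=c^k$ for all other $k$. Thus $\Phi(Y_k)=c^k$. Call a number *useful* if it is a literal or one of $1,\dots,5$. We observe:

(∗) If $k<k'$ are useful, then $c^k$ or $Y_k$ is a proper prefix of $Y_{k'}$.

This is clear if $Y_{k'}=c^{k'}$. Otherwise $k'$ is a literal of some variable $i$, and $k'\le\gamma_i$. If $k\le5i$, then $c^k$ is a proper prefix. In the remaining case, $k=5i+2$ and $k'=\gamma_i=5i+3$, so $Y_{k'}=Y_ka_i$.

For each clause, choose a true literal $\ell_r$. Choose useful numbers $1=k_0<k_1<\dots<k_5=\ell_r$ that include both literals of each variable $i_q$ with $q<r$. At most four numbers are prescribed in this way, and $2,\dots,5$ are available for the rest. Put $\Phi(cg^s)=Y_{k_s}$ for $1\le s\le5$. The word $cg^{s-1}$ reaches both $Y_{k_{s-1}}$ and $c^{k_{s-1}}$, so (∗) gives (ii).

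For $q\le r$, map $b^q$ to the word $cg^s$ with $k_s=\gamma_{i_q}$, and map $d^q$ to the word $cg^s$ with $k_s=\ell_q$. In both cases $s$ increases with $q$, so (ii) holds. Moreover, $b^q$ reaches $H_{i_q}$ and $d^q$ reaches $c^{\ell_q}$. Both $b^r$ and $d^r$ are mapped to $cg^5$.

For $r<q\le4$, map $b^q$ and $d^q$ directly to the second words of their intervals. Here (ii) holds because $b^{q-1}$ reaches $c^{\gamma_{i_{q-1}}}$ and $d^{q-1}$ reaches $c^{\ell_{q-1}}$.

Finally, put
$$\Phi(y)=b^r,\qquad\Phi(yy)=b^4,\qquad\Phi(z)=d^r,\qquad\Phi(zz)=d^4.$$
This satisfies (ii), and both $y$ and $z$ reach $cg^5$. So (i) holds for all intervals, and Lemma 12 gives a compatible PD1L system. ∎

## 5 Concluding Remarks

In the formula built for Theorem 6, the distances are ordinary variables. Any knowledge about them that is expressible in EPAD can therefore be added, and D0L inference remains in NEXP. For example, some distances may be given in binary, bounded, or required to be equal. The arguments of Section 4 do not allow this, since they choose the distances freely.

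When the times are unknown, context makes inference easier. A context-free cell must behave identically, step for step, wherever it occurs, and this ties the distances together arithmetically. A cell with context can first find out where it is.

All our lower bounds use an observed alphabet that grows with the input. We leave open the exact complexity for a fixed observed alphabet, and also that of D1L inference from a single sequence of observations.
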